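# Hessian-Similar Optimization with a Hidden Anchor: Lower Bounds and Polled Masters

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds does a server lose if one of its $m$ clients has nearly the global curvature, but it is not told which? With $s$ contacts per round, a named anchor of deviation $\delta\ge\mu$ gives $O((m/s)\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds on $\mu$-strongly convex problems. Existing anchor-free rates use the average deviation, which can be arbitrarily larger. We prove that hiding the anchor forces $\Omega((m/s)\log m)$ rounds, even if its objective equals the global one. The bound covers randomized algorithms with arbitrary gradient and proximal queries. For $L$-smooth convex clients this is the whole cost: a new method takes $O((m/s)(\sqrt{\delta/\mu}\log(1/\epsilon)+\log m))$ expected rounds when $s\le m/\log^3(L/\mu)$, knowing neither the anchor nor $\delta$. The cost becomes polynomial if no smoothness bound is given and local solves have positive tolerance. At $\delta=0$, the complexity is then $\Theta(m^2/s)$ with nonconvex clients, and deterministic algorithms need $\Omega(\sqrt m)$ rounds even with strongly convex clients and full participation.

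## 1 Introduction

Wang (2026) studies optimization under a participation cap with two similarity parameters. The first, $\delta_a$, compares one designated client, the anchor, with the global objective. The second, $\bar\delta$, averages this comparison over all clients. His virtual master needs no designated client, but its rate depends on $\bar\delta$. His methods with $\delta_a$-rates receive the anchor's name and a certified bound as inputs.

We ask how far the anchor-free guarantee can be improved. Can it compete with the best client? A server without data has no evident way to recognize that client, and $\bar\delta$ can be of order $L$ while $\min_i\delta_i=0$. Trying each client in turn costs at least $m$ passes over the population.

**Results.**

- *A lower bound for hidden anchors.* Suppose $r$ clients hold exactly the global objective. Halving the gap can still require $\Omega((m/s)\log(m/r))$ expected rounds (Theorem 1). Queries need not be zero-respecting.
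- *A matching algorithm.* A polled master attains the accelerated rate of any unknown weighting $w$ of the clients. It uses $O(\mathrm{KL}(w))$ extra passes, where $\mathrm{KL}(w)\le\ln m$ is the divergence from uniform (Theorem 2). Theorem 1 shows that this term is optimal. The similarity certificate can also be dropped (Corollary 3).
- *Boundaries.* Named-anchor guarantees need no smoothness constant, and this feature does not survive hiding the anchor. Without such a constant, exhaustive search is optimal for nonconvex clients (Theorem 4). For strongly convex clients, two full-participation rounds become $\Omega(\sqrt m)$ for deterministic algorithms (Theorem 5).

## 2 Related work and scope

**Similarity-based methods.** Hendrikx et al. (2020), Kovalev et al. (2022), and Chayti and Karimireddy (2022) are given a surrogate for the objective. The rates of Khaled and Jin (2023), Lin et al. (2023), and Jiang et al. (2024) depend on average similarity. The line search of Jiang et al. removes the need to know that constant. We know of no earlier guarantee in terms of the best unidentified client. Our local subproblem is that of DANE (Shamir et al., 2014). Our outer loop is the method of Monteiro and Svaiter (2013), in a strongly convex form like that of Jiang et al.

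**Lower bounds and oracles.** Arjevani and Shamir (2015) and Woodworth and Srebro (2016) obtain hardness from conditioning. Theorem 1 borrows from Wang the idea of giving successive constraints to hidden clients. His chain needs $\delta_a>0$ and is exposed by dense queries, whereas ours has $\delta_a=0$ and is masked against them. The count is a compression argument in the style of Gennaro and Trevisan (2000). Theorems 4 and 5 build on the maximum function and resisting oracle of Nemirovski and Yudin (1983).

**Selection among candidates.** Our weight update is weighted majority (Littlestone and Warmuth, 1994). Querying where candidates disagree goes back to Seung et al. (1992), and choosing a point close to a majority goes back to Nemirovski and Yudin. Amsel et al. (2025) select a Frobenius-norm approximation to a matrix from a known finite family. They too use cheap tests to decide when an expensive query will eliminate many candidates. Our candidates are nonlinear black boxes, and the new step is finding a point at which many of them disagree.

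## 3 Hidden-anchor model and accounting

Let $f=\frac1m\sum_if_i$ on $\mathbb R^d$, with initial point $0$ and initial gap $\Delta_0=f(0)-f^\star$. Unless stated otherwise, each $f_i$ is differentiable and $\mu$-strongly convex. Write $D_i(x,x')=\nabla f_i(x')-\nabla f_i(x)$, and define $D$ likewise for $f$.

For a probability vector $w$, let $\delta_w$ be the least constant such that
$$\sum_iw_i\|D_i(x,x')-D(x,x')\|^2\le\delta_w^2\|x'-x\|^2\qquad\text{for all }x,x'.\tag{1}$$
Put $\mathrm{KL}(w)=\sum_iw_i\ln(mw_i)$. A point mass at $a$ gives $\delta_a$ and $\mathrm{KL}=\ln m$. Uniform weights give $\bar\delta$ and $\mathrm{KL}=0$. The server is not told $w$.

In each round the server adaptively picks at most $s$ clients and sends each one query.

- A *gradient query* at any point returns the value and gradient of $f_i$.
- A *proximal query* has any center $z$, parameter $\Lambda>0$, and tolerance $\eta>0$. It returns a point at which $f_i+\frac\Lambda2\|\cdot-z\|^2$ is within $\eta$ of its infimum. Any reply is valid if the infimum is $-\infty$.

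An algorithm must work for all valid replies. The tolerance is the model error allowed in Wang's Theorem 1. A *pass* queries every client once and takes $\lceil m/s\rceil$ rounds.

**Two baselines.** Suppose $\delta_a=0$ and $\Delta_0$ is known within a factor of two. One pass finds the affine function $f-f_a$. A query to $a$ then returns $u$ with
$$f(u)\le f^\star+\tfrac\Lambda2\|x^\star\|^2+\eta\le f^\star+(\Lambda/\mu)\Delta_0+\eta .$$
So a named anchor gives any relative accuracy in $\lceil m/s\rceil+1$ rounds, as in Wang's Proposition 6. If $a$ is hidden, the server can treat every client this way and evaluate $f$ at all $m$ replies. This takes $m+2$ passes. Neither baseline uses a smoothness constant or convexity of the other clients.

## 4 A logarithmic round law

**Theorem 1 (hidden-anchor lower bound).** Let $r\ge1$ and $K\ge8$ be integers with $100^Kr\le m$. There is a finite family of instances in dimension $K+1$ whose clients are $\mu$-strongly convex and $m^2\mu$-smooth. In each instance, $r$ clients satisfy $f_i=f$. The following hold even with exact proximal replies.

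1. Every randomized algorithm with at most $mK/(400s)$ rounds has, on some member,
$$\Pr\bigl(f(\hat x)-f^\star<\tfrac34\Delta_0\bigr)\le e^{-0.4K}.$$
2. Every algorithm with expected gap at most $\Delta_0/2$ on all members uses more than $mK/(1600s)$ expected rounds on some member.

**Proof idea.** A sign vector $\sigma\in\{\pm1\}^K$ names the anchor. Sign $j$ is enforced by a cone constraint at a hidden client. That client looks like an ordinary one unless the query already has the first $j-1$ signs right. Each sign therefore costs a new search through the population. A common correction term makes the anchor's objective exactly equal to the average. Appendix A gives the proof.

**The polled master.** The server keeps weights on the clients. A *poll* samples a few clients by weight and looks for a reply close to most of the others. The server tries to solve a proximal subproblem using polls alone, and then checks the outcome with passes.

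Disagreement about a proximal step is not enough to update the weights, since testing one proposal may discredit only its author. When a poll fails, the server instead raises the proximal parameter by two percent and works on the disputed subproblem. Agreement is automatic once the parameter exceeds $25L$, so some attempt terminates. It yields two points at which a tenth of the weight has the wrong gradient difference. Those weights are halved.

**Theorem 2 (charged upper bound).** Let every $f_i$ be convex and $L$-smooth, and let $f$ be $\mu$-strongly convex. Suppose the server knows $L$, $\mu$, and a number $\delta\ge\mu$ such that $\delta_w\le\delta$ for some $w$. For $\epsilon\in(0,1)$, put
$$T=\sqrt{\delta/\mu}\,\ln(2/\epsilon),\qquad \ell=2+\ln(L/\mu).$$
The polled master always returns a point with gap at most $\epsilon\Delta_0$. In expectation it uses $O(T+\mathrm{KL}(w))$ passes and $O(\ell T+\ell^2\mathrm{KL}(w))$ polls, each with $O(\log\ell)$ contacts. Its expected number of rounds is therefore
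$$O\Bigl(\bigl(\tfrac ms+\ell^2\log\ell\bigr)\bigl(T+\mathrm{KL}(w)\bigr)\Bigr).\tag{2}$$
A deterministic version uses $O(\ell T+\ell^2\mathrm{KL}(w))$ passes.

**Corollary 3 (no similarity certificate).** Let $\delta_\star=\inf_w\delta_w\le\min\{\bar\delta,\min_i\delta_i\}$. Given only $L$ and $\mu$, the same accuracy is reached in
$$O\Bigl(\bigl(\tfrac ms+\ell^2\log\ell\bigr)\bigl(\sqrt{1+\delta_\star/\mu}\,\ln\tfrac2\epsilon+\ln m\bigr)\Bigr)$$
expected rounds.

Appendix B proves both statements. For $s\le m/\ell^3$, each term of (2) has the right order. Uniform weights on the $r$ anchors of Theorem 1 have $\delta_w=0$ and $\mathrm{KL}(w)=\ln(m/r)$, so the divergence term is necessary for all randomized algorithms.

For the other term, Wang's Corollary 11 gives $\Omega((m/s)T)$ expected rounds for zero-respecting algorithms on quadratics with a named anchor. It assumes $s\le(m-2)/2$, $\delta\ge3\mu$, and $\epsilon$ small in terms of $\delta/\mu$. With exact replies our method is zero-respecting, since it sends only linear combinations of earlier replies.

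## 5 Removing the smoothness bound

Now suppose the server is given no value of $L$ and has a fixed budget. It may choose every tolerance adaptively and as small as it likes. In both theorems below, the clients are $C^\infty$ with bounded Hessians, and $f_a=f$ for some $a$. The server may also know $\Delta_0$ within a factor of two, so both baselines apply.

**Theorem 4 (exhaustive search is optimal for nonconvex clients).** Let $m\ge40$, and require only $f$ to be $\mu$-strongly convex. For every randomized algorithm with at most $m^2/(100s)$ rounds, there are an instance in dimension $\lfloor m/2\rfloor$ and a rule for valid replies such that
$$\Pr\bigl(f(\hat x)\ge f(0)>f^\star\bigr)\ge3/4 .$$

**Theorem 5 (strongly convex clients).** Let $s\le m$ be arbitrary. For every deterministic algorithm with $R<(\sqrt m-2)/4$ rounds, there are $\mu$-strongly convex clients in dimension $m^2$ and valid replies such that $f(\hat x)\ge f(0)>f^\star$.

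**Proof idea.** Candidate $i$ holds a maximum of linear pieces with piece $i$ omitted. A global gradient shows one piece and so eliminates one candidate. Ties would show more, but the maximum is smoothed below the scale the algorithm inspects.

The other clients must carry the true objective without exposing it through proximal replies. In Theorem 4 they divide space into tiny cells. In Theorem 5, two convex clients hold halves with opposite tilts in fresh directions, and each proximal reply slides away from the undiscovered pieces. Appendices C and D give the proofs.

**Complexity map.** The table lists rounds at $\delta_a=0$ and $\epsilon=1/2$. A named anchor needs at most $\lceil m/s\rceil+1$ rounds in every row.

| Clients | Lower bound | Upper bound |
|---|---|---|
| Strongly convex, $L=m^2\mu$ given | $\Omega(\frac ms\log m)$ | $O((\frac ms+\log^3m)\log m)$ |
| Strongly convex, no $L$ given | $\Omega(\sqrt m)$, deterministic | $O(m^2/s)$ |
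| Possibly nonconvex, no $L$ given | $\Omega(m^2/s)$ | $O(m^2/s)$ |

## 6 Conclusion

For smooth convex clients, an anchor-free method can attain the rate of the best client. The price is $\Theta(\log m)$ additional passes. Without a smoothness bound, the price can be as large as trying every client.

The hard instances are nonquadratic, the bounds do not cover unrestricted messages, and we have not optimized constants. Theorems 4 and 5 rely on positive tolerances and give no rate in $L$. The best power of $\ell$ in (2) and the gap in the table's middle row remain open.

## Appendix A. Proof of Theorem 1

### A.1 Hard family

By scaling, take $\mu=1$. Put $N=r2^K$, $n=m-N$, and $\Gamma=64K^39^K$. Since $65K^4\le5^K$ for $K\ge8$, we have $N+N\Gamma K\le90^Kr\le m$. Hence
$$N\Gamma K\le n,\qquad n\ge m/2,\qquad K^2\le n.\tag{A.1}$$

Write $z=(t,x)\in\mathbb R\times\mathbb R^K$. For $\sigma\in\{\pm1\}^K$, let $\gamma_j=t-\sigma_jx_j$ and define the cones
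$$C=\{z:\|x\|_\infty\le t\},\qquad C_j^\sigma=\Bigl\{z\in C:\gamma_j\le2\sum_{k<j}\gamma_k\Bigr\}.$$
The cone $C_j^\sigma$ depends only on $\sigma_1,\dots,\sigma_j$. Let $\Omega$ and $\Omega_j^\sigma$ be half the squared distances to $C$ and $C^\sigma_j$. They are convex and $1$-smooth. Set
$$q(z)=\tfrac12\|z\|^2-t,\qquad \phi_\sigma=\Gamma\Bigl[(n-K)\Omega+\sum_{j=1}^K\Omega_j^\sigma\Bigr],\qquad\psi=\frac rn\sum_{\tau\in\{\pm1\}^K}\phi_\tau .$$

For each $\tau$, a fixed group of $r$ *candidates* holds $q+\phi_\tau+\psi$. The other $n$ clients are *helpers*. An instance consists of $\sigma$ and distinct helpers $h_1,\dots,h_K$. Helper $h_j$ holds $q+m\Gamma\Omega_j^\sigma$. Every other helper holds the *plain* function $q+m\Gamma\Omega$.

The candidates sum to $Nq+m\psi$, and the helpers sum to $nq+m\phi_\sigma$. Thus $f=q+\phi_\sigma+\psi$, which is the function of the $r$ candidates of type $\sigma$. Every client is $1$-strongly convex with smoothness at most $1+m\Gamma\le m^2$.

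Define the *guess* $\tau(z)$ as the sign vector of the $x$-part of the projection of $z$ onto $C$, with $\operatorname{sign}0=1$.

**Lemma A.1 (progress identifies $\sigma$).** If $\tau(z)\ne\sigma$, then $f(z)-f^\star\ge\frac34\Delta_0$.

*Proof.* We have $f(0)=0$. On the ray $z=(t,t\sigma)$ with $t\ge0$, both $\Omega$ and $\phi_\sigma$ vanish. Every cone contains $0$, so (A.1) gives $\psi\le\frac12\|z\|^2$ on this ray. Hence $f\le(K+1)t^2-t$ there, and $\Delta_0\ge1/(4(K+1))$.

Now take any $z$ with $\tau(z)\ne\sigma$. Let $\bar z=(\bar t,\bar x)$ be its projection onto $C$, and let $\rho=\max_j\operatorname{dist}(z,C_j^\sigma)$. Since $C_j^\sigma\subseteq C$ and projection is nonexpansive, $\|z-\bar z\|\le\rho$ and $\operatorname{dist}(\bar z,C_j^\sigma)\le\rho$.

The linear form $\gamma_j-2\sum_{k<j}\gamma_k$ has norm at most $3K$. So $S_j=\sum_{k\le j}\gamma_k(\bar z)$ satisfies $S_j\le3S_{j-1}+3K\rho$, which gives $S_K\le\frac32K(3^K-1)\rho$. All $\gamma_k(\bar z)$ are nonnegative, and a wrong sign makes one of them at least $\bar t$. Therefore $t\le\bar t+\rho\le2K3^K\rho$, and
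$$f(z)\ge-2K3^K\rho+\frac\Gamma2\rho^2\ge-\frac1{32K}\ge-\frac{\Delta_0}4.\qquad\square$$

### A.2 Masking and adaptive discovery

The *probe* of a gradient query is its query point. The probe of a proximal query is the plain function's exact reply. A query *hits level $j$* if it is sent to $h_j$ and the guess of its probe agrees with $\sigma$ in the first $j-1$ places.

**Lemma A.2 (masking).** A helper query that hits no level receives the plain reply.

*Proof.* Suppose it is sent to $h_j$ and its guess is wrong at some $k<j$. At the projection $\bar z$ of the probe onto $C$, we have $\gamma_k\ge\bar t$ and $\gamma_j\le2\bar t$. So $\bar z\in C_j^\sigma$, and the projections onto the two cones coincide. Thus $\Omega_j^\sigma$ and $\Omega$ have the same value and gradient at the probe. For a proximal query, the probe therefore satisfies the optimality condition of $h_j$ as well. $\square$

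Fix a deterministic algorithm with at most $Q\le mK/400$ contacts, and order the contacts sequentially. Call a hit a *record* if its level exceeds those of all earlier hits. Encode an instance by four items:

- the set of record levels;
- the set of record times;
- the signs $\sigma_j$ at record levels;
- the holders $h_j$ of all other levels.

Record levels increase with time, so the first two items give the level of each record.

The code determines the transcript. A decoder simulates the algorithm while maintaining $\sigma_{\le J}$ and $h_{\le J}$, where $J$ is the latest record level. At a new record of level $j$, the query's guess gives $\sigma_{<j}$ and its addressee gives $h_j$. The code supplies $\sigma_j$ and the skipped holders, so the reply is known. Any other helper query can hit only a level at most $J$. The decoder can test for this, and otherwise applies Lemma A.2. Candidate replies do not depend on the instance.

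If the output's guess equals $\sigma$, the code therefore determines the whole instance. The number of such instances is at most
$$\sum_k\binom Kk\binom Qk2^kn^{K-k}\le n^K\sum_k\frac{(2KQ/n)^k}{(k!)^2}\le n^Ke^{2\sqrt{2KQ/n}}\le n^Ke^{K/5}.$$
By (A.1), there are $2^Kn(n-1)\cdots(n-K+1)\ge2^{K-1}n^K$ instances in total. The successful fraction is at most $2^{1-K}e^{K/5}\le e^{-0.4K}$. Averaging over the algorithm's coins and applying Lemma A.1 proves part 1.

For part 2, suppose the expected number of rounds is at most $mK/(1600s)$ on every member. Apply Markov's inequality to both the gap and the round count. With probability at least $1-\frac23-\frac14=\frac1{12}$, the algorithm stops within $mK/(400s)$ rounds with gap below $\frac34\Delta_0$. Truncating it there contradicts part 1, since $e^{-3.2}<\frac1{12}$. $\square$

## Appendix B. The polled master

### B.1 Polls

Put $\beta=10\delta$, $\lambda=1000\beta$, and $\bar L=\max\{L,\lambda\}$. The server keeps a probability vector $p$, initially uniform. *Mass* always refers to $p$.

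Client $i$ *errs* on $(x,x')$ if $\|D_i(x,x')-D(x,x')\|>\beta\|x'-x\|$. The pair is a *witness* if the erring clients have mass at least $1/10$. Two passes reveal who errs.

A *task* is a triple $(x,g,\Lambda)$ with $\Lambda\ge\lambda$. Client $i$'s residual is
$$\mathcal R_i(v)=g+D_i(x,x+v)+\Lambda v .$$
This map is $\Lambda$-strongly monotone and $(L+\Lambda)$-Lipschitz. Its zero $v_i$, the client's *step*, therefore satisfies
$$\|v-v_i\|\le\|\mathcal R_i(v)\|/\Lambda\ \text{ for all }v,\qquad\|v_i\|\ge\|g\|/(L+\Lambda).\tag{B.1}$$
The point $x+v_i$ is the exact proximal reply for the center $x-(g-\nabla f_i(x))/\Lambda$. Tolerance $\eta$ moves the reply by at most $\sqrt{2\eta/\Lambda}$. By (B.1), two contacts give $\tilde v_i$ with $\|\tilde v_i-v_i\|\le\|v_i\|/100$. If $g=0$, all steps vanish and no contact is needed.

A poll draws $\nu$ proposers independently from $p$ and collects their vectors. It then draws $\nu$ independent voters from $p$ and collects theirs. It returns a proposal accepted by at least $0.8\nu$ voters, and *fails* if there is none.

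- In a *pair poll*, the vectors are $D_i(x,x')$. Voter $i$ accepts $c$ if $\|D_i(x,x')-c\|\le2\beta\|x'-x\|$.
- In a *step poll*, the vectors are $\tilde v_i$. Voter $i$ accepts $c$ if $\|\tilde v_i-c\|\le\|c\|/8$.

The *supporters* of $c$ in a pair poll are all clients that would accept it. In a step poll they are all clients with $\|v_i-c\|\le\|c\|/7$. Call a poll *valid* if both conditions below hold.

- **(V1)** If it returns $c$, the supporters of $c$ have mass above $2/3$.
- **(V2)** If a pair poll fails, the pair is a witness. If a step poll fails, no $v$ satisfies $\|v_i-v\|\le\|v\|/25$ on a set of mass at least $0.9$.

**Lemma B.1 (polls).** Given the past, a poll is invalid with probability at most $(\nu+2)e^{-\nu/50}$.

*Proof.* Every accepting voter is a supporter. For a step poll this follows from $\|v_i-\tilde v_i\|\le\|\tilde v_i\|/99\le\|c\|/88$. Hoeffding's inequality and a union bound over proposals show that (V1) fails with probability at most $\nu e^{-\nu/50}$.

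Whenever (V2) forbids failure, some set of mass at least $0.9$ has members that all accept one another's proposals. For a pair poll, take the clients that do not err. For a step poll, $\|v_i-v\|\le\|v\|/25$ implies $\|\tilde v_i-v\|\le\|v\|/17$. Two such clients satisfy $\|\tilde v_i-\tilde v_j\|\le\frac2{17}\|v\|\le\|\tilde v_j\|/8$. The poll can then fail only if this set contains no proposer or fewer than $0.8\nu$ voters. This has probability at most $2e^{-\nu/50}$. $\square$

### B.2 Solving a task or finding a witness

Let $k=\lceil\log_4(27\bar L/\beta)\rceil$.

**Search$(x_0,g_0,\Lambda)$.**

1. For $t=0,\dots,k-1$:
   - Run a step poll on $(x_t,g_t,\Lambda)$. If it fails and $\Lambda<25\bar L$, restart as Search$(x_t,g_t,1.02\Lambda)$. If it fails and $\Lambda\ge25\bar L$, return $(x_t,x_t)$.
   - Let $u_t$ be its result and put $x_{t+1}=x_t+u_t$. Poll the pair $(x_t,x_{t+1})$, and return that pair if the poll fails.
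   - Let $c_t$ be the result and put $g_{t+1}=g_t+c_t+\Lambda u_t$.
2. For each $t<k$, poll $(x_t,x_k)$. Return that pair if the poll fails, and otherwise call the result $b_t$.
3. Return $(x_0,x_k)$.

Started at $\Lambda=\lambda$, the procedure always has $L+\Lambda\le27\bar L$. It makes $O(\ell)$ polls between restarts and restarts $O(\ell)$ times.

**Lemma B.2 (one run).** Suppose a run reaches step 3 with valid polls, and $(x_0,x_k)$ is not a witness. Then
$$\|g_0+D(x_0,x_k)+\Lambda(x_k-x_0)\|\le19\beta\|x_k-x_0\|.$$

*Proof.* By (V1), any three poll results have a common supporter. Put $r_t=\|u_t\|$. Let client $i$ support $u_t$, $c_t$ and, if $t+1<k$, also $u_{t+1}$. Write $v_i^t$ for its step in task $t$, and let $v=v_i^t-u_t$, so that $\|v\|\le r_t/7$. The equation defining $v_i^t$ gives
$$g_{t+1}+D_i(x_{t+1},x_{t+1}+v)+\Lambda v=c_t-D_i(x_t,x_{t+1}).\tag{B.2}$$
The right side has norm at most $2\beta r_t$. By (B.1),
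$$\tfrac67r_{t+1}\le\|v_i^{t+1}\|\le\bigl(\tfrac17+\tfrac{2\beta}\Lambda\bigr)r_t,$$
so $r_{t+1}\le r_t/4$. It follows that $\|x_k-x_t\|\le\frac43r_t$ and $\|x_k-x_0\|\ge\frac23r_0$. At $t=k-1$, (B.2) also gives
$$\|g_k\|\le\bigl(2\beta+\tfrac{L+\Lambda}7\bigr)r_{k-1}\le(L+\Lambda)4^{-k}r_0\le\beta r_0 .$$

Put $b_k=0$. Every client satisfies $D_i(x_t,x_k)=D_i(x_t,x_{t+1})+D_i(x_{t+1},x_k)$. Applying this to a common supporter gives
$$\|b_t-c_t-b_{t+1}\|\le2\beta\bigl(\tfrac43+1+\tfrac13\bigr)r_t .$$
Summing yields $\|b_0-\sum_tc_t\|\le\frac{64}9\beta r_0$. Since the final pair is not a witness, some supporter of $b_0$ does not err on it. Hence $\|b_0-D(x_0,x_k)\|\le4\beta r_0$.

Finally, $g_k=g_0+\sum_tc_t+\Lambda(x_k-x_0)$. The norm in the statement is thus at most $(1+\frac{64}9+4)\beta r_0\le19\beta\|x_k-x_0\|$. $\square$

**Lemma B.3 (solution or witness).** Suppose all polls in Search$(y,\nabla f(y),\lambda)$ are valid. Then either the returned pair is a witness, or there was no restart and the pair is $(y,x^+)$ with
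$$\|\nabla f(x^+)+\lambda(x^+-y)\|\le\lambda\|x^+-y\|.\tag{B.3}$$

*Proof.* If $\Lambda\ge25\bar L$, then $v=-g/\Lambda$ has $\|\mathcal R_i(v)\|\le\Lambda\|v\|/25$ for every $i$. By (B.1) and (V2), the step poll succeeds. A failed pair poll returns a witness. So assume the procedure ends at step 3 with a pair that is not a witness. If there was no restart, Lemma B.2 gives (B.3).

Otherwise, the last run began at $(x_0,g_0,1.02\Lambda)$ after a step poll on $(x_0,g_0,\Lambda)$ failed. Put $v=x_k-x_0$. By Lemma B.2, every client that does not err on $(x_0,x_k)$ has, in that failed task,
$$\|\mathcal R_i(v)\|\le(19\beta+\beta+0.02\Lambda)\|v\|\le\Lambda\|v\|/25 .$$
These clients have mass above $0.9$. Together with (B.1), this contradicts (V2). $\square$

### B.3 Outer loop and cost

Put $\theta=\sqrt{\mu/\lambda}$ and start from $x=z=0$. Repeat the following call.

1. Set $y=(x+\theta z)/(1+\theta)$ and collect $\nabla f(y)$. Run Search$(y,\nabla f(y),\lambda)$, and make a pass at each returned point.
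2. If the pair is a witness, *reweight*: halve $p_i$ for every erring client and renormalize.
3. Otherwise, if the second point $x^+$ satisfies (B.3), *advance*: replace $(x,z)$ by $(x^+,z^+)$. Here $G=\nabla f(x^+)$ and $z^+$ minimizes
$$M(u)=\theta\bigl[\langle G,u-x^+\rangle+\tfrac\mu2\|u-x^+\|^2\bigr]+\tfrac\mu2\|u-z\|^2 .$$

Output $x$ after $\lceil(2/\theta)\ln(2/\epsilon)\rceil=O(T)$ advances.

*Proof of Theorem 2.* **Accuracy.** Let $\Phi=f(x)-f^\star+\frac\mu2\|z-x^\star\|^2$. Strong convexity of $f$ gives
$$M(z^+)+(1+\theta)\tfrac\mu2\|z^+-x^\star\|^2=M(x^\star)\le\theta(f^\star-f(x^+))+\tfrac\mu2\|z-x^\star\|^2 .$$
Also $M(z^+)\ge\theta\langle G,z-x^+\rangle-\|G\|^2/(2\lambda)$ and $f(x)-f(x^+)\ge\langle G,x-x^+\rangle$. Combining these,
$$\Phi-(1+\theta)\Phi^+\ge(1+\theta)\langle G,y-x^+\rangle-\frac{\|G\|^2}{2\lambda}.$$
Squaring (B.3) gives $\langle G,y-x^+\rangle\ge\|G\|^2/(2\lambda)$, so the right side is nonnegative. Initially $\Phi\le2\Delta_0$, and $\ln(1+\theta)\ge\theta/2$. The output therefore has gap at most $\epsilon\Delta_0$.

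**Reweightings.** Let $E$ be the erring set of a witness. By (1) and Markov's inequality, $w(E)\le1/100$. The update changes $\sum_iw_i\ln(w_i/p_i)$ by
$$\ln\bigl(1-p(E)/2\bigr)+w(E)\ln2\le-1/25 .$$
This sum starts at $\mathrm{KL}(w)$ and is nonnegative. So there are at most $25\,\mathrm{KL}(w)$ reweightings. This is the only use of (1).

**Cost.** Choose $\nu=O(\log\ell)$ so that a call contains an invalid poll with probability at most $1/(2\ell)$. By Lemma B.3, every other call either reweights after $O(\ell^2)$ polls or advances after $O(\ell)$ polls. The expected number of calls with an invalid poll is therefore $O((T+\mathrm{KL}(w))/\ell)$, and each makes $O(\ell^2)$ polls. Every call uses three passes. This gives the stated counts.

For the deterministic version, let all clients propose and vote, with votes weighted by $p$. Each poll then takes two passes and is always valid. $\square$

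*Proof of Corollary 3.* For $j=0,1,\dots$, run the method afresh with
$$\delta^{(j)}=4^j\mu\max\{1,(\ln m/\ln(2/\epsilon))^2\}.$$
Abandon an attempt once it exceeds $25\ln m$ reweightings. Any completed attempt is accurate, and the first attempt with $\delta^{(j)}>\delta_\star$ completes. Attempt $j$ makes $O(2^j\max\{\ln(2/\epsilon),\ln m\})$ calls in expectation. Summing this geometric series proves the bound. $\square$

## Appendix C. Proof of Theorem 4

### C.1 An idealized oracle

Take $N=\lfloor m/2\rfloor$ candidates and $n=m-N$ helpers. On $\mathbb R^N$, let $\alpha_0=0$ and $\alpha_j(x)=Nx_j$. For $1\le i\le N$ and uniformly random $a\in\{1,\dots,N\}$, put
$$f_i(x)=\mu\|x\|^2-\sum_jx_j+\max_{j\in\{0,\dots,N\}\setminus\{i\}}\alpha_j(x)+B,\qquad\Sigma=mf_a-\sum_{i\le N}f_i .$$
Choose $B$ so large that $\Sigma\ge1$ for every $a$. If the helpers sum to $\Sigma$, then $f=f_a$.

At ties, use the gradient of the piece with the smallest index. Let $\operatorname{top}(x)$ be the smallest maximizing index over all $N+1$ pieces. If $\operatorname{top}(x)\ne a$, then $f_a(x)\ge f_a(0)$. On the other hand, $f_a$ decreases from the origin along axis $a$. By symmetry, its initial gap does not depend on $a$.

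In the idealized oracle, every point has an independent, uniformly random *owner* among the helpers, drawn when first needed. Candidates answer exactly. A helper answers a gradient query with the value and gradient of $\Sigma$ if it owns the point, and with zeros otherwise. For a proximal query, it draws uniform points within distance $\sqrt{2\eta/\Lambda}$ of the center and returns the first one it does not own.

Define a *null run* by replacing $f_a$ in the term $mf_a$ of $\Sigma$ with the function that omits no piece. This run is independent of $a$. Call a point *found* if its owner receives a gradient query there.

Given the past, the owner of an unfound point is uniform over the helpers not yet excluded at that point. Each exclusion costs a contact. At a point with at most $n/2$ exclusions, a query finds the owner with probability at most $2/n$. With $Q\le m^2/100$ contacts, at most $2Q/n$ points receive more exclusions than that. The expected number of found points is thus at most $4Q/n$.

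Unless $a$ is the top index of a found point or of the output, the idealized run equals the null run and $f_a(\hat x)\ge f_a(0)$. The exceptional event has probability at most $(4Q/n+1)/N<0.22$.

### C.2 Smooth realization

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Let $U_0,\dots,U_N$ be independent, with a smooth even density supported in $[-1,1]$. For small $\xi>0$, obtain $f_i^\xi$ by replacing the maximum in $f_i$ with
$$\mathbb E\max_{j\ne i}\Bigl[\alpha_j-\xi^3\sum_{k<j,\ k\ne i}\chi\Bigl(\frac{\alpha_j-\alpha_k}\xi\Bigr)+\xi^4U_j\Bigr].$$
Each bracket has Hessian $O(\xi)$. So $f_i^\xi$ is $\mu$-strongly convex for small $\xi$. It is $C^\infty$ with bounded Hessian and converges uniformly to $f_i$.

Fix any $x$. For all small $\xi$, the $\chi$-terms of the selected piece vanish near $x$. Before the noise is added, that piece exceeds every other at $x$ by at least $\xi^3>2\xi^4$. Hence $f_i^\xi$ has exactly the idealized value and gradient at $x$. Define $\Sigma^\xi$ from the $f_i^\xi$. It is nonnegative for small $\xi$.

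Take a uniformly shifted grid of mesh $\xi$. Give each cell $c$ within distance $1/\xi$ of the origin an independent uniform owner. Choose a smooth $\chi_c$ with values in $[0,1]$, supported in $c$ and equal to $1$ on an open *core* containing a $1-\xi$ fraction of $c$. Helper $h$ holds
$$\Sigma^\xi\cdot\Bigl[\frac1n\Bigl(1-\sum_c\chi_c\Bigr)+\sum_{c\text{ owned by }h}\chi_c\Bigr].$$
These functions are nonnegative and $C^\infty$, have bounded Hessians, and sum to $\Sigma^\xi$. Thus $f=f_a^\xi$. A helper vanishes on cores it does not own, so any such point within $\sqrt{2\eta/\Lambda}$ of a center is a valid proximal reply.

Couple the real and idealized runs through the same coins and uniform draws. Assign the same sequence of owners to cells and to points, in order of first use. The idealized run involves finitely many points, including rejected draws, the origin, and the output. As $\xi\to0$, the following hold with probability tending to one:

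- these points lie in cores of distinct cells;
- all candidate values and gradients at these points are exact;
- every tolerance used exceeds $2\max_i\sup|f_i^\xi-f_i|$.

On this event, every idealized reply is valid for the real instance. Let the real oracle give the idealized replies while they remain valid, and arbitrary valid replies afterwards. For small $\xi$, we then have $f(\hat x)\ge f(0)>f^\star$ with probability at least $3/4$. Averaging fixes $a$, the grid, and the owners. $\square$

## Appendix D. Proof of Theorem 5

### D.1 Hard family

Let $N=\lceil\sqrt m\rceil-1$, so that $4R+1<N$ and $N^2<m$. For $z\in\mathbb R^{m^2}$, put $\alpha_0=0$, $\alpha_j(z)=Nz_j/2$ for $1\le j\le N$, and $q(z)=\frac\mu2\|z\|^2-\sum_{j\le N}z_j$.

The adversary keeps a growing set of *dead* indices, initially $\{0\}$. It also keeps a list of *tilts*, initially empty. Tilt $t$ consists of a unit vector $e_t$, a number $M_t>0$, and the set $\mathcal D_t$ of indices that were dead at its creation. For $h\in\{+1,-1\}$ and $0\le j\le N$, define
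$$P_{h,j}(z)=\|z\|^2+\alpha_j(z)+\sum_{t:\,j\notin\mathcal D_t}M_t\,h\langle e_t,z\rangle+\sum_{t:\,j\in\mathcal D_t}M_t\,\bigl(h\langle e_t,z\rangle\bigr)_+ .$$
For $1\le i\le N$, set
$$G_h^i=\max_{j\ne i}P_{h,j},\qquad\phi_i=G_+^i+G_-^i,\qquad\psi=\frac1{m-N}\sum_{i=1}^N\phi_i .$$
Candidate $i$ holds $q+\phi_i+\psi$. Two helpers hold $q+mG_+^a$ and $q+mG_-^a$, where $a$ is an index still alive at the end. All other clients hold $q$. The average is $q+\phi_a+\psi$, so $f=f_a$.

Subgradients are selected as follows. Given $z$ and $i$, let $j_h$ be the smallest maximizing index in $G_h^i(z)$, and differentiate $P_{h,j_h}$ term by term. A term with $\langle e_t,z\rangle=0$ gets slope $0$ if both $j_+$ and $j_-$ lie in $\mathcal D_t$. Otherwise it gets slope $hM_te_t$. In each case this is a subgradient.

Each new $e_t$ will be orthogonal to the first $N$ axes and to all vectors sent or received so far. Adding a tilt then has three properties.

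- **(a)** At earlier points, the values of all pieces are unchanged. So are the selected subgradients of every $\phi_i$, because the two new slopes cancel.
- **(b)** At an earlier point where $j_+$ and $j_-$ are both dead, the selected subgradients of $G_+^i$ and $G_-^i$ are separately unchanged.
- **(c)** No dead piece decreases anywhere. No $\phi_i$ decreases either, since $G_h^i$ gains at least $hM_t\langle e_t,z\rangle$.

### D.2 Replies

Process the queries of each round one at a time.

*Queries to other clients than the helpers.* Answer exactly, using the current functions. By (a) and (c), gradient and proximal replies remain exact after later tilts.

*A gradient query to a helper.* For each $h$, declare dead the smallest index maximizing $P_{h,j}(z)$ over all $j$. The reply is then the same for every live $a$. By (a) and (b), it remains correct.

*A proximal query $(z,\Lambda,\eta)$ to helper $h$.* Let $\underline G$ be the maximum of the current pieces $P_{h,j}$ over dead $j$. Let $u$ minimize
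$$J=q+m\underline G+\tfrac\Lambda2\|\cdot-z\|^2 .$$
Create a tilt whose direction $e_t$ is also orthogonal to $u$. This is possible because $N+2mR+1<m^2$. Reply $u'=u-h\rho e_t$, with $\rho>0$ so small that $J(u')\le J(u)+\eta/2$.

At $u'$, the new term is zero for dead pieces and $-M_t\rho$ for live ones. Choose $M_t$ so large that every live $P_{h,j}(u')$ lies below $\underline G(u')$. From now on, every live $a$ has $G_h^a\ge\underline G$ everywhere, with equality at $u'$. The reply thus has error at most $\eta/2$.

At most four indices die per round. When the algorithm outputs $\hat z$, also declare dead an index maximizing $\alpha_j(\hat z)$. Since $4R+1<N$, some $a$ survives.

For every $i$,
$$\phi_i\ge\max_{j\ne i}(P_{+,j}+P_{-,j})\ge2\|z\|^2+2\max_{j\ne i}\alpha_j,$$
with equality on the span of the first $N$ axes. Hence $\psi\ge0$ and $\phi_a(\hat z)\ge\sum_{j\le N}\hat z_j$, so $f(\hat z)\ge0=f(0)$. Along axis $a$, the right derivative of $f$ at the origin is
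$$-1+\frac{N(N-1)}{m-N}<0 .$$
Thus $f^\star<0$. The minimum is attained in the span of the first $N$ axes, so it depends only on $m$ and $\mu$.

### D.3 Smoothing

Let $Z$ consist of all gradient query points, the origin, and the output. Fix a final function $G=G_h^i$. For $z\in Z$, let $A_z$ be the affine function with the selected value and subgradient at $z$. Since $G-\|\cdot\|^2$ is convex, $A_z(v)\le G(v)-\|v-z\|^2$.

For $\xi>0$, the convex function
$$\max\Bigl\{G-\xi,\ \max_{z\in Z}A_z\Bigr\}$$
therefore lies between $G-\xi$ and $G$, and equals $A_z$ near each $z\in Z$. Convolve it with a smooth even probability kernel of sufficiently small support. The result is convex and $C^\infty$, and still equals $A_z$ near each $z$. Because $G-\|\cdot\|^2$ is Lipschitz, it has bounded Hessian and lies within $2\xi$ of $G$.

Rebuild the clients from these functions by the same formulas. They are $\mu$-strongly convex and still satisfy $f_a=f$. All gradient replies are unchanged, as are $f(0)$ and $f(\hat z)$. Each client changes uniformly by $O(m\xi)$. For small $\xi$, the finitely many proximal replies remain valid and $f^\star$ remains negative. $\square$
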